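\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bbE}{\mathbb{E}}
\allowdisplaybreaks

\title{The Cost--Leakage Tradeoff of Sequential Random Sampling PIR with Colluding Servers of Any Common Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sequential random sampling DNA private information retrieval, a user samples DNA pools until a desired file appears and tries to hide which file it is. We consider a uniformly chosen file and a database partitioned among $m$ servers of $\alpha$ files each, all of which collude. Wang, Silberstein, and Yaakobi bounded the tradeoff between download cost and mutual information leakage by a convex program, proved the bound tight for $\alpha=2$, and left $\alpha>2$ open. For all $m$ and $\alpha$, we characterize the tradeoff exactly by a finite, exponentially large convex program. We also give an explicit formula, and a simple scheme, that are within $\frac12(1+\ln\alpha)$ queries of the optimal cost at every leakage, and we find $m$ points of the optimal curve in closed form. Finally, we show that the earlier bound is not tight for $m=2$ and any $\alpha\geq3$, nor for any $m\geq2$ when $\alpha$ is large.
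\end{abstract}

\section{Introduction}
A DNA archive keeps its data in unordered pools of strands~\cite{church}. A sequencer reads random strands from a pool, so the effort of retrieving a file is measured by the expected number of reads~\cite{barlev}. The choice of pools and the moment at which reading stops both carry information about the wanted file. Hiding this information is the aim of private information retrieval (PIR)~\cite{chor}, but the usual PIR protocols rely on addressing and computation that a pool does not offer.

Sequential random sampling DNA PIR (SRS DNA PIR) was introduced for one pool in~\cite{single}. Wang, Silberstein, and Yaakobi~\cite{wsy} extended it to $n=m\alpha$ equally likely files, partitioned among $m$ colluding servers of size $\alpha$. Their main result is a lower bound on the leakage, in the form of an optimization problem, with a matching scheme for $\alpha=2$. For larger servers they proposed the $s$-subset schemes and compared them with the bound numerically. They left open both the optimal tradeoff and the tightness of their bound for $\alpha>2$. A later paper~\cite{coded} treats coded storage on one server or on replicated non-colluding servers, and~\cite{erdogan} treats two replicated servers with primer access. When files can be addressed directly, which corresponds to $\alpha=1$, the tradeoff is that of single-server weakly-private retrieval~\cite{lin}. The one-pool problem is related to padding object sizes under a mutual information criterion~\cite{reed}.

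We work in the model of~\cite{wsy} and obtain the following results. Here $H_\alpha\leq1+\ln\alpha$ is the harmonic number.
\begin{itemize}
\item For all $m$ and $\alpha$, the optimal tradeoff is the value of a finite convex program, and every feasible point of the program is realized by a scheme (Theorem~\ref{thm:exact}). Like the program of~\cite{wsy}, it is exponentially large.
\item For all $m$, $\alpha$, and leakage $L$, the optimal cost lies between $\widehat E(L)-H_\alpha/2$ and $\widehat E(L)$, where $\widehat E$ is explicit (Theorem~\ref{thm:main}). The cost itself ranges from $\alpha$ to $m\alpha H_\alpha$. For pools of up to $10^6$ files the uncertainty is less than eight queries, whatever the number of pools. The limit $\alpha\to\infty$ (Corollary~\ref{cor:limit}) and $m$ points of each curve (Theorem~\ref{thm:stair}) are found exactly.
\item The bound of~\cite{wsy} is strictly below the optimum at some cost when $m=2$ and $\alpha\geq3$. For all $m\geq2$ and large $\alpha$, the gap at some cost exceeds an absolute constant (Theorem~\ref{thm:gap}).
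\end{itemize}

From~\cite{wsy} we take the ideas of naming a file by its order of appearance and of charging only for new files. What we add is the constraint that the user cannot foresee when an unseen file will appear. Our lower bound is a sequential form of the dual bound of rate--distortion theory~\cite{blahut}. Our schemes use the splitting of posterior distributions known from repeated games and persuasion~\cite{aumann,kamenica}, together with the pairwise step of pivotal sampling~\cite{deville}.

Section~\ref{sec:model} fixes the model. The lower bounds are in Section~\ref{sec:lower} and the schemes in Section~\ref{sec:cons}. Section~\ref{sec:comp} compares our results with those of~\cite{wsy}, and Section~\ref{sec:concl} lists the remaining questions.

\section{System Model and Background}\label{sec:model}
Let $[k]=\{1,\ldots,k\}$, $H_k=\sum_{i=1}^k1/i$ with $H_0=0$, $x^+=\max\{x,0\}$, and $\ln^+x=(\ln x)^+$. Information is measured in nats.

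\begin{definition}[SRS DNA PIR scheme~\cite{wsy}]
Each of $m$ servers holds $\alpha$ of the $n=m\alpha$ files, and no file is held twice. A query to a server returns an independent, uniformly random file of that server. The desired file $X$ is uniform over all files. A scheme $\cS$ repeatedly chooses a server to query, or stops, as a function of $X$, the past responses, and private randomness. The final response sequence $R$ must contain $X$. The download cost $E_\cS$ is the expected length of $R$, assumed finite, and the privacy leakage is $L_\cS=I(X;R)$.
\end{definition}

\begin{problem}[\cite{wsy}]
For $E\geq\alpha$ and $0\leq L\leq\ln n$, find
\begin{align*}
L_{m,\alpha}(E)&=\inf\{L_\cS:E_\cS\leq E\},\\
E_{m,\alpha}(L)&=\inf\{E_\cS:L_\cS\leq L\}.
\end{align*}
\end{problem}
In~\cite{wsy} the constraints are equalities, which gives the same functions. Indeed, appended queries raise the cost without raising the leakage. Mixing with the scheme that queries only the server of $X$ and stops at $X$ moves the leakage continuously to $\ln n$ without raising the cost.

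Let $g(d)=\alpha(H_\alpha-H_{\alpha-d})$. The result that we improve is the following.

\begin{theorem}[{\cite[Theorems~3 and~4]{wsy}}]\label{thm:wsy}
Let $\underline L_{m,\alpha}(E)$ be the minimum of $\ln n-H(J,K'\mid\bm D)$ over all random triples such that $\bm D\in\{0,\ldots,\alpha\}^m$ has its nonzero entries first, $K'$ is uniform on $[\alpha]$ and independent of $J\in[m]$, $K'\leq D_J$, and $\bbE\sum_ig(D_i)\leq E$. Then $L_{m,\alpha}(E)\geq\underline L_{m,\alpha}(E)$, with equality if $\alpha=2$.
\end{theorem}

It is convenient to generate the responses as follows. In each server, assign the \emph{levels} $1,\ldots,\alpha$ to the files by a hidden, uniformly random bijection. Each query uses a new coin $i$, uniform on $[\alpha]$. If the queried server has $r$ unseen files, it returns the file of level $\max\{i,r\}$. Thus files first appear in the order of levels $\alpha,\alpha-1,\ldots,1$. Given the past, the file of level $r$ is uniform among the unseen ones, so the responses have the right distribution.

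Let $\Xi$ denote all bijections and coins. The file of level $r$ in server $j$ has \emph{label} $(j,r)$, and $(J,K)$ is the label of $X$. Since $X$ is uniform and independent of $\Xi$, the label $(J,K)$ is uniform and independent of $\Xi$.

A \emph{word} is a sequence over $[m]$ in which each letter occurs at most $\alpha$ times. It is \emph{complete} if its length is $n$. We write $h\preceq\omega$ if $h$ is a prefix of $\omega$. Let $r_j(\omega)$ be $\alpha$ minus the number of occurrences of $j$ in $\omega$. The word $\omega$ \emph{reveals} the labels $(j,r)$ with $r>r_j(\omega)$, and we put
\[c(\omega)=\sum_{(j,r)\text{ revealed by }\omega}\frac1r.\]
The \emph{trace} $\Omega$ of a run is the word that lists the servers of those queries that returned a new file.

For $\beta>0$, we study
\[\Lambda(\beta)=\inf_\cS\{L_\cS+\beta E_\cS/\alpha\}.\]
Let $\chi(z)=z$ for $z\leq1$ and $\chi(z)=1+\ln z$ for $z\geq1$. Our bounds are expressed through
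\begin{align*}
W(\beta)&=\frac1\alpha\sum_{r=1}^\alpha\chi\Big(\frac{n\beta}r\Big),\\
\kappa(\beta)&=\begin{cases}(1+\beta)\ln(1+\beta)-\beta,&\beta\leq1,\\
(1+\beta)\ln(1+1/\beta)+\beta-2,&\beta\geq1.\end{cases}
\end{align*}

\section{Lower Bounds on the Tradeoff}\label{sec:lower}
We first identify the constraints on the joint distribution of the trace and the desired label. A function $Q$ on labels is \emph{balanced at} a word $h$ if $Q(j,1)=\cdots=Q(j,r_j(h))$ for every $j$.

\begin{definition}\label{def:adm}
Let $p(\omega,j,r)$ be a distribution on words and labels, and let $P(h,j,r)=\sum_{\omega\succeq h}p(\omega,j,r)$. We call $p$ admissible if
\begin{enumerate}
\item $p(\omega,j,r)=0$ unless $\omega$ reveals $(j,r)$;
\item $P(\emptyset,j,r)=1/n$ for every label;
\item $P(h,\cdot)$ is balanced at $h$ for every word $h$.
\end{enumerate}
\end{definition}
For admissible $p$, every term on the right side of
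\begin{equation}\label{eq:dec}
P(h,\cdot)=p(h,\cdot)+\sum_{i:\,r_i(h)>0}P(hi,\cdot)
\end{equation}
is balanced at $h$. To see this, consider the labels $(j,r)$ with $r\leq r_j(h)$ for a fixed $j$. On them $p(h,\cdot)$ vanishes, while $P(h,\cdot)$ and all $P(hi,\cdot)$ with $i\neq j$ are constant. Hence $P(hj,\cdot)$ is constant on them too.

\begin{lemma}\label{lem:red}
For every scheme $\cS$, the distribution of $(\Omega,J,K)$ is admissible, and
\[E_\cS\geq\alpha\,\bbE c(\Omega),\qquad L_\cS\geq\ln n-H(J,K\mid\Omega).\]
\end{lemma}
\begin{IEEEproof}
The first two conditions hold because $X$ is recovered and $(J,K)$ is uniform. For the third, take $r,r'\leq r_j(h)$ and exchange the files of levels $r$ and $r'$ in server $j$, keeping $X$, the coins, and the user's randomness fixed. This involution preserves probability. If $h\preceq\Omega$, neither file has been returned by the time the trace reaches $h$, so the run up to that time is unchanged. The involution therefore exchanges the events $\{h\preceq\Omega,(J,K)=(j,r)\}$ and $\{h\preceq\Omega,(J,K)=(j,r')\}$.

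The two inequalities are obtained as in~\cite{wsy}. A query to a server with $r\geq1$ unseen files raises $c$ by $1/r$ with probability $r/\alpha$. So every query raises $c$ by at most $1/\alpha$ in conditional expectation, and summing over queries gives the first inequality. The sequence $R$ determines $\Omega$, and $R$ and $(J,K)$ together determine $X$. Hence $H(X\mid R)\leq H(J,K\mid\Omega)$.
\end{IEEEproof}

We bound the entropy by giving each file a weight at the moment it appears. Let $y(h)>0$ be defined for all nonempty words $h$. If $\omega$ reveals $(j,r)$, let $y_{j,r}(\omega)=y(h)$, where $h$ is the shortest prefix of $\omega$ that reveals $(j,r)$.

\begin{lemma}\label{lem:weights}
Suppose that $\sum_{\emptyset\neq h\preceq\omega}y(h)\leq e^{\beta c(\omega)+A}$ for every word $\omega$, and that $\sum_{r=1}^\alpha\ln y_{j,r}(\omega)\geq\alpha B$ for every complete word $\omega$ and every $j$. Then $\Lambda(\beta)\geq\ln n+B-A$.
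\end{lemma}
\begin{IEEEproof}
Fix a scheme, with admissible distribution $p$. Gibbs' inequality, applied for each value of $\Omega$, gives
\[H(J,K\mid\Omega)\leq\beta\,\bbE c(\Omega)+A-\bbE\ln y_{J,K}(\Omega).\]
By Lemma~\ref{lem:red}, it remains to prove $\bbE\ln y_{J,K}(\Omega)\geq B$.

Fix $j$. Let $b(h)$ be the minimum of $\sum_{r\leq r_j(h)}\ln y_{j,r}(\omega)$ over complete words $\omega\succeq h$, and let
\[V_j(h)=\sum_{\omega\succeq h}\ \sum_{r_j(\omega)<r\leq r_j(h)}p(\omega,j,r)\ln y_{j,r}(\omega).\]
We show that $V_j(h)\geq P(h,j,1)b(h)$ by downward induction on the length of $h$. Both sides vanish if $r_j(h)=0$. Otherwise $P(hj,j,r_j(h))=P(hj,j,1)$, since the terms of~\eqref{eq:dec} are balanced at $h$. Therefore
\begin{align*}
V_j(h)&=\sum_iV_j(hi)+P(hj,j,1)\ln y(hj)\\
&\geq\sum_{i\neq j}P(hi,j,1)\,b(hi)\\
&\qquad+P(hj,j,1)\big(b(hj)+\ln y(hj)\big)\\
&\geq b(h)\sum_iP(hi,j,1)=b(h)P(h,j,1).
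\end{align*}
Thus $\bbE\ln y_{J,K}(\Omega)=\sum_jV_j(\emptyset)\geq m\cdot\alpha B/n=B$.
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
For all $m$, $\alpha$, and $\beta>0$,
\[\Lambda(\beta)\geq W(\beta)+\Big(\kappa(\beta)-\frac{\beta H_\alpha}{2\alpha}\Big)^+.\]
\end{theorem}
\begin{IEEEproof}
Let $\nu_r=\min\{r,n\beta\}$ for $0\leq r\leq\alpha$. Define a clock $\theta(\omega)=\sum1/\nu_r$, where the sum is over the labels $(j,r)$ revealed by $\omega$. Each level occurs in at most $m$ terms, so $\beta\theta(\omega)\leq\beta c(\omega)+A$ with
\[A=m\beta\sum_{r=1}^\alpha\Big(\frac1{\nu_r}-\frac1r\Big)=\frac1\alpha\sum_{r=1}^\alpha\Big(1-\frac{n\beta}r\Big)^+.\]

Suppose that $U$ is a continuous, piecewise smooth function on $[0,\infty)$ such that $0\leq U'\leq\eta$ and
\begin{equation}\label{eq:budget}
\Phi(t):=\int_0^te^{U(s)-U'(s)}\,ds\leq e^{\beta t}\quad\text{for all }t\geq0.
\end{equation}
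Put $y(hi)=\Phi(\theta(hi))-\Phi(\theta(h))$. The weights along $\omega$ add up to $\Phi(\theta(\omega))$, so the first hypothesis of Lemma~\ref{lem:weights} holds.

For the second, fix a complete word and a server $j$. Revealing $(j,r)$ moves the clock across an interval $[a_r,b_r]$ of length $1/\nu_r$, and $b_r\leq a_{r-1}$. Let $u=U-U(0)$, which is nonnegative and nondecreasing, and let $\bar u_r$ be its average on $[a_r,b_r]$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\ln y_{j,r}\geq U(0)-\ln\nu_r+\bar u_r-\nu_r\big(u(b_r)-u(a_r)\big).
\end{equation}
Let $\epsilon_i=\nu_i-\nu_{i-1}\in[0,1]$. As $\nu$ is concave and $\nu_0=0$, we have $\epsilon_i/\nu_i\leq1/i$. The intervals with $r\geq i$ lie in $[0,b_i]$ and do not overlap. Hence
\begin{align*}
\sum_r\nu_r\big(u(b_r)-u(a_r)\big)&=\sum_i\epsilon_i\sum_{r\geq i}\big(u(b_r)-u(a_r)\big)\\
&\leq\sum_i\epsilon_iu(b_i)\\
&\leq\sum_i\epsilon_i\Big(\bar u_i+\frac\eta{2\nu_i}\Big)\\
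&\leq\sum_i\bar u_i+\frac{\eta H_\alpha}2.
\end{align*}
Summing~\eqref{eq:jensen} shows that we may take
\[B=U(0)-\frac1\alpha\sum_{r=1}^\alpha\ln\nu_r-\frac{\eta H_\alpha}{2\alpha}.\]
Since $1+\ln(n\beta/\nu_r)-(1-n\beta/r)^+=\chi(n\beta/r)$, Lemma~\ref{lem:weights} yields
\begin{equation}\label{eq:general}
\Lambda(\beta)\geq W(\beta)+U(0)-1-\ln\beta-\frac{\eta H_\alpha}{2\alpha}.
\end{equation}

The constant $U=1+\ln\beta$ satisfies~\eqref{eq:budget} because $e\beta t\leq e^{\beta t}$. With $\eta=0$, it gives $\Lambda(\beta)\geq W(\beta)$.

For a second choice, let $\sigma=\min\{1,1/\beta\}$, $t_0=(1/\beta-1)^+$, and $t_1=t_0+\ln((1+\beta)\sigma)$. Note that $t_1>t_0$. Define $\rho$ and $v$ by
\[\begin{array}{c|c|c}
&\rho(t)&v(t)\\\hline
0\leq t<t_0&\beta e^{\beta t_1+t_1-t_0}&0\\
t_0\leq t\leq t_1&\beta e^{\beta t_1+t_1-t}&(1+\beta)e^{t-t_1}-1\\
t\geq t_1&\beta e^{\beta t}&\beta
\end{array}\]
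and put $U=\ln\rho+v$. We have $v(t_0)=1/\sigma-1\geq0$, and this value is $0$ if $t_0>0$. So $U$ is continuous, and $U'=v\in[0,\beta]$ on each piece. Consequently $\Phi'=\rho$. Using $\sigma(1+t_0)=1/\beta$, we get
\[\Phi(t_1)=\beta e^{\beta t_1}\big((1+\beta)\sigma(1+t_0)-1\big)=e^{\beta t_1}.\]
Thus $\Phi(t)=e^{\beta t}$ for $t\geq t_1$. On $[0,t_1]$ the function $\Phi$ is concave, and at $t_1$ it is tangent to the convex function $e^{\beta t}$. This proves~\eqref{eq:budget}. Finally,
\begin{align*}
&U(0)-1-\ln\beta\\
&\quad=\beta t_0+(1+\beta)\ln((1+\beta)\sigma)+1/\sigma-2=\kappa(\beta),
\end{align*}
and~\eqref{eq:general} with $\eta=\beta$ completes the proof.
\end{IEEEproof}

\section{Constructions of Optimal and Near-Optimal Schemes}\label{sec:cons}
Our three schemes have a common form. The user maintains a state $(h,Q)$, where $h$ is the current trace and $Q$ is a distribution on labels that is balanced at $h$. Initially $h$ is empty and $Q$ is uniform. There are three moves.
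\begin{itemize}
\item \emph{Advance $j$}, if $r_j(h)>0$: query server $j$ until it returns a new file. The state becomes $(hj,Q)$.
\item \emph{Split}: write $Q=\sum_a\gamma_aQ_a$ as a finite convex combination of distributions balanced at $h$. Draw $a$ with probability $\gamma_aQ_a(J,K)/Q(J,K)$ and replace $Q$ by $Q_a$.
\item \emph{Stop}, if $Q$ vanishes on all unrevealed labels.
\end{itemize}
The user can always carry out a split. It knows $J$, and it knows $K$ once $X$ has appeared. Before that $K\leq r_J(h)$, and the probabilities do not depend on $K$.

A \emph{plan} selects each move as a function of the outcomes of earlier splits and stops after a bounded number of moves. Let $Q_{\rm end}$ be the final value of $Q$.

\begin{lemma}\label{lem:split}
At each point of a plan, $Q$ is the conditional distribution of $(J,K)$ given the outcomes so far. The plan is a scheme $\cS$ with
\[E_\cS=\alpha\,\bbE c(\Omega),\qquad L_\cS\leq\bbE\ln\big(nQ_{\rm end}(J,K)\big).\]
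\end{lemma}
\begin{IEEEproof}
Given $(J,K)$ and $\Xi$, the probability of a sequence of outcomes leading to $Q$ telescopes to $nQ(J,K)\prod\gamma_a$. Bayes' rule gives the first claim, and in particular $X$ has appeared when the plan stops.

Let $\Sigma$ be the sequence of all outcomes. The same formula shows that $(J,K,\Sigma)$ is independent of $\Xi$. Given $\Sigma$, an advance at level $r$ thus takes $\alpha/r$ queries on average, which gives the cost. Since $R$ is a function of $(\Sigma,\Xi)$,
\[H(X\mid R)\geq H(X\mid\Sigma,\Xi)=H(J,K\mid\Sigma),\]
and the last entropy is $-\bbE\ln Q_{\rm end}(J,K)$.
\end{IEEEproof}

\subsection{Optimal Scheme for Servers of Any Size}
\begin{construction}\label{cons:exact}
Let $p$ be admissible. In a state $(h,Q)$ with $Q$ proportional to $P(h,\cdot)$, split $Q$ into the normalized nonzero terms of~\eqref{eq:dec}. If the outcome is $p(h,\cdot)$, stop. If it is $P(hi,\cdot)$, advance $i$ and repeat.
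\end{construction}

\begin{theorem}\label{thm:exact}
For all $m$, $\alpha$, and $E\geq\alpha$,
\[L_{m,\alpha}(E)=\min_p\{\ln n-H_p(J,K\mid\Omega)\},\]
where $p$ ranges over the admissible distributions with $\alpha\,\bbE_pc(\Omega)\leq E$. Construction~\ref{cons:exact}, applied to a minimizer, attains this value.
\end{theorem}
\begin{IEEEproof}
The constraints define a compact polytope, on which the objective is continuous and convex. Lemma~\ref{lem:red} gives the lower bound. Construction~\ref{cons:exact} is a plan because the terms of~\eqref{eq:dec} are balanced at $h$. By the telescoping in the proof of Lemma~\ref{lem:split}, it stops at $\omega$ with $(J,K)=(j,r)$ with probability $p(\omega,j,r)$. Also, $Q_{\rm end}$ is proportional to $p(\Omega,\cdot)$. So its cost is $\alpha\,\bbE_pc(\Omega)$ and its leakage is at most $\ln n-H_p(J,K\mid\Omega)$.
\end{IEEEproof}

By Theorem~\ref{thm:exact}, the pairs $(E,L)$ for which some scheme has $E_\cS\leq E$ and $L_\cS\leq L$ form a closed convex set. This set is cut out by its supporting lines, so
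\begin{equation}\label{eq:legendre}
\begin{aligned}
E_{m,\alpha}(L)&=\sup_{\beta>0}\ \alpha\big(\Lambda(\beta)-L\big)/\beta,\\
L_{m,\alpha}(E)&=\sup_{\beta>0}\ \big(\Lambda(\beta)-\beta E/\alpha\big).
\end{aligned}
\end{equation}

\subsection{Explicit Scheme Within $H_\alpha/2$ Queries of the Optimum}
In a state $(h,Q)$, let $z_j$ be the total mass of the unrevealed labels of server $j$. In the main step of the next scheme, a server is advanced only when $z_j$ equals a threshold $\beta$, and splits move mass between servers to restore this equality.

\begin{construction}[Threshold scheme]\label{cons:thr}
Fix $\beta>0$ and let $z^*=\beta/(1+\beta)$.
\begin{enumerate}
\item Advance every server through all levels $r>n\beta$.
\item While at least two of the $z_j$ are positive, do the following. If some $z_j$ equals $\beta$, advance $j$. Otherwise take $i\neq j$ with $z_i,z_j>0$, and let $a=\min\{\beta,z_i+z_j\}$ and $b=z_i+z_j-a$. Split $Q$ into the two balanced distributions in which $(z_i,z_j)$ is replaced by $(a,b)$ and by $(b,a)$, while all other labels keep their masses.
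\item If all $z_j$ vanish, stop. Otherwise let $j$ be the server with $z_j>0$. It has $k$ unrevealed labels, each of mass $\pi=z_j/k$. Advance $j$ until $\ell=\min\{k,\lfloor z^*/\pi\rfloor\}$ of them remain.
\item Let $y_{\ell+1}=\pi$ and, for $i\in[\ell]$,
\[y_i=(1-\ell\pi)\,e^{\beta(H_\ell-H_i)}\big(e^{\beta/i}-1\big).\]
For $i=\ell,\ldots,1$: if $X$ has appeared, stop with probability $1-y_{i+1}/y_i$; unless stopped, advance $j$. Stop when this loop ends.
\end{enumerate}
\end{construction}

\begin{lemma}\label{lem:thr}
Construction~\ref{cons:thr} is a plan with $O(n)$ moves, and it satisfies $L_\cS+\beta E_\cS/\alpha\leq W(\beta)+\kappa(\beta)$.
\end{lemma}
\begin{IEEEproof}
After Step~1 all $z_j$ are at most $\beta$, and Step~2 preserves this. At a split we have $b<z_i<a$, so $Q$ is a convex combination of the two new distributions. Each split either makes some $z_j$ zero for good or is followed by an advance. This bounds the number of moves. The mass of a revealed label does not change during Steps~1--3.

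Condition on the outcomes in Step~2, and let $Q^\circ$ be the resulting distribution. Assume for now that some $z_j$ is positive, and put $x=\ell\pi\leq z^*$.

We check that Step~4 consists of valid moves. If $\ell\geq1$, then $y_\ell\geq(1-x)\beta/\ell\geq x/\ell=\pi$, and clearly $y_1\geq\cdots\geq y_\ell$. For $0\leq i\leq\ell$, let $w_i$ equal $Q^\circ$ on the labels revealed in Steps~1--3, equal $y_r$ on $(j,r)$ for $i<r\leq\ell$, and vanish elsewhere. Let $\bm1_i$ be the indicator of the labels $(j,r)$ with $r\leq i$. When $i$ labels of server $j$ remain, $Q$ is proportional to $w_i+y_{i+1}\bm1_i$. Indeed, this holds for $i=\ell$, and the random decision in Step~4 is the split
\[w_i+y_{i+1}\bm1_i=\Big(1-\frac{y_{i+1}}{y_i}\Big)w_i+\frac{y_{i+1}}{y_i}\big(w_i+y_i\bm1_i\big),\]
in which $w_i+y_i\bm1_i=w_{i-1}+y_i\bm1_{i-1}$.

The total mass of $w_i$ telescopes to $(1-x)e^{\beta(H_\ell-H_i)}$. If the scheme stops with $i$ labels remaining, Step~4 contributes $H_\ell-H_i$ to $c(\Omega)$, and
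\begin{equation}\label{eq:cancel}
\ln Q_{\rm end}(J,K)+\beta(H_\ell-H_i)=\ln\frac{w_0(J,K)}{1-x}.
\end{equation}
The right side does not depend on $i$.

Let $\Delta=\ln(nQ_{\rm end}(J,K))+\beta c(\Omega)-\chi(n\beta/K)$. Unconditionally $K$ is uniform, so Lemma~\ref{lem:split} gives $L_\cS+\beta E_\cS/\alpha\leq W(\beta)+\bbE\Delta$. By~\eqref{eq:cancel}, the conditional mean of $\Delta$ is $\Delta_1+\Delta_2$, where
\begin{align*}
\Delta_1&=\sum\Big[q\ln(nq)-q\,\chi\Big(\frac{n\beta}r\Big)+\frac\beta r\Big],\\
\Delta_2&=\pi\sum_{i=1}^\ell\Big[\ln(ny_i)-\chi\Big(\frac{n\beta}i\Big)\Big]-\ln(1-x).
\end{align*}
The first sum is over the labels revealed in Steps~1--3, with $r$ the level of the label and $q$ its mass under $Q^\circ$.

A label from Step~1 has $q=1/n$ and $r>n\beta$, so it contributes zero. Any other label has $r\leq n\beta$ and contributes $qf(rq)$, where
\[f(z)=\beta/z-1-\ln(\beta/z).\]
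In Step~2 we have $rq=\beta$, and $f(\beta)=0$. Hence $\Delta_1=\sum_{r=\ell+1}^k\pi f(r\pi)$. Next, $e^{\beta/i}-1\leq(\beta/i)e^{\beta/i}$ and $\sum_{i=1}^\ell(H_\ell-H_{i-1})=\ell$ give
\begin{align*}
\Delta_2&\leq(\beta-1)x-(1-x)\ln(1-x)\\
&=\int_0^x\big(\beta+\ln(1-z)\big)\,dz.
\end{align*}

Let $\psi(z)=\beta+\ln(1-z)$ on $[0,z^*]$ and $\psi(z)=f(z)$ on $[z^*,\beta]$. Both expressions equal $\beta-\ln(1+\beta)$ at $z^*$, so $\psi$ is nonincreasing and nonnegative. For $\ell<r\leq k$ we have $z^*<r\pi\leq\beta$, and thus $\pi f(r\pi)\leq\int_{(r-1)\pi}^{r\pi}\psi$. Since $k\pi\leq\min\{\beta,1\}$,
\[\Delta_1+\Delta_2\leq\int_0^{\min\{\beta,1\}}\psi(z)\,dz=\kappa(\beta).\]
The integral is evaluated with the antiderivative $\beta\ln z-2z+z\ln(z/\beta)$ of $f$. In particular, $\kappa(\beta)\geq0$. If all $z_j$ vanish in Step~3, only labels from Steps~1 and~2 occur, and the conditional mean of $\Delta$ is $0\leq\kappa(\beta)$.
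\end{IEEEproof}

We can now state the explicit form of the tradeoff.

\begin{theorem}\label{thm:main}
Let $m,\alpha\geq1$ and $0\leq L\leq\ln n$. There is a unique $\beta>0$ such that
\begin{equation}\label{eq:param}
\frac1\alpha\sum_{r=1}^\alpha\ln^+\frac{n\beta}r+\ln(1+\beta)-\chi(\beta)=L.
\end{equation}
For this $\beta$, define
\[\widehat E(L)=\begin{cases}
\sum_{r=1}^\alpha\min\big\{\frac nr,\frac1\beta\big\}+\alpha\ln(1+\beta),&\beta\leq1,\\[2pt]
\alpha+\alpha\ln(1+1/\beta),&\beta\geq1.\end{cases}\]
Then
\[\widehat E(L)-\frac{H_\alpha}2\leq E_{m,\alpha}(L)\leq\widehat E(L).\]
Moreover, every threshold scheme $\cS$ satisfies $E_\cS\leq E_{m,\alpha}(L_\cS)+H_\alpha/2$.
\end{theorem}
\begin{IEEEproof}
Let $\widehat\Lambda=W+\kappa$. Theorem~\ref{thm:lower} and Lemma~\ref{lem:thr} show that, for the threshold scheme with any parameter $\beta$,
\begin{equation}\label{eq:sandwich}
\widehat\Lambda(\beta)-\frac{\beta H_\alpha}{2\alpha}\leq\Lambda(\beta)\leq L_\cS+\frac{\beta E_\cS}\alpha\leq\widehat\Lambda(\beta).
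\end{equation}
By~\eqref{eq:legendre}, this proves the last claim. It also proves the two bounds with $\sup_\beta\alpha(\widehat\Lambda(\beta)-L)/\beta$ in place of $\widehat E(L)$. We evaluate this supremum.

The function $\widehat\Lambda$ is continuously differentiable, and $\lambda(\beta):=\widehat\Lambda(\beta)-\beta\widehat\Lambda'(\beta)$ is the left side of~\eqref{eq:param}. It is negative for $\beta\leq1/n$. On $(1/n,1)$, apart from finitely many points,
\[\lambda'(\beta)=\frac{\min\{\alpha,\lfloor n\beta\rfloor\}}{\alpha\beta}-\frac\beta{1+\beta}\geq\frac12-\frac\beta{1+\beta}>0.\]
For $\beta>1$ we have $\lambda'(\beta)=1/(1+\beta)$. So~\eqref{eq:param} has a unique solution. The derivative of $(\widehat\Lambda(\beta)-L)/\beta$ is $(L-\lambda(\beta))/\beta^2$. Hence the supremum is attained at that solution, and it equals $\alpha\widehat\Lambda'(\beta)=\widehat E(L)$.
\end{IEEEproof}

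For large servers the sums disappear. Define $F_m$ on $(1,\infty)$ by the following parametrization, in which $b=\ln(1+\beta)$:
\[\begin{array}{c|c|c}
&x&F_m(x)\\\hline
\beta\leq\frac1m&m-m\ln(m\beta)+b&(m-1)\beta+b\\
\frac1m\leq\beta\leq1&1/\beta+b&\ln(em\beta)-\beta+b\\
\beta\geq1&1-\ln\beta+b&\ln m+b
\end{array}\]
In particular, $F_1(x)=-\ln(1-e^{1-x})$. Let $\delta_\alpha=1+\frac1\alpha\ln\alpha!-\ln\alpha$, which tends to $0$ by Stirling's formula.

\begin{corollary}\label{cor:limit}
For all $m$, $\alpha$, and $x>1$,
\[F_m\Big(x+\frac{H_\alpha}{2\alpha}\Big)-\delta_\alpha\leq L_{m,\alpha}(\alpha x)\leq F_m(x),\]
and the lower bound also holds for $x=1$. Hence $L_{m,\alpha}(\alpha x)\to F_m(x)$ as $\alpha\to\infty$, for every $m$ and $x>1$.
\end{corollary}
\begin{IEEEproof}
Let $W_\infty(\beta)=\int_0^1\chi(m\beta/t)\,dt$. It equals $m\beta(2-\ln(m\beta))$ if $m\beta\leq1$, and $2+\ln(m\beta)$ otherwise. The map $s\mapsto\chi(e^s)$ is increasing and $1$-Lipschitz, so
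\[0\leq W_\infty(\beta)-W(\beta)\leq\int_0^1\ln\frac{\lceil\alpha t\rceil}{\alpha t}\,dt=\delta_\alpha.\]
The derivative of $W_\infty+\kappa$ is the entry $x$ of the table, which decreases from $\infty$ to $1$. It follows that $F_m(x)=\sup_\beta(W_\infty(\beta)+\kappa(\beta)-\beta x)$. Now apply~\eqref{eq:legendre} and~\eqref{eq:sandwich}.
\end{IEEEproof}

\subsection{Exactly Optimal Points in Closed Form}
\begin{construction}[Staircase scheme]\label{cons:stair}
Fix $q\in[m]$ and let $N_r=\min\{m,qr\}$. Initially all servers are active. For $r=\alpha,\ldots,1$, keep active a uniformly random set of $N_r$ of the active servers, conditioned to contain $J$ if $X$ has not appeared. Then advance each of them once, in increasing order of index.
\end{construction}

\begin{theorem}\label{thm:stair}
For all $m$, $\alpha$, and $q\in[m]$, Construction~\ref{cons:stair} has cost and leakage
\[E_q=\alpha\sum_{r=1}^\alpha\min\Big\{\frac mr,q\Big\},\qquad L_q=\frac1\alpha\sum_{r=1}^\alpha\ln^+\frac m{qr}.\]
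It is optimal: $E_{m,\alpha}(L_q)=E_q$ and $L_{m,\alpha}(E_q)=L_q$.
\end{theorem}
\begin{IEEEproof}
The choice at level $r$ is a split with equal coefficients. It gives mass $1/(\alpha N_r)$ to each unrevealed label of the retained servers, gives mass zero to the other unrevealed labels, and leaves revealed labels unchanged. Thus $Q_{\rm end}(J,K)=1/(\alpha N_K)$. By Lemma~\ref{lem:split}, the cost is $E_q$ and the leakage is at most $L_q$. For $\beta=1/(\alpha q)$ we have $L_q+\beta E_q/\alpha=W(\beta)$, and $W(\beta)\leq\Lambda(\beta)$ by Theorem~\ref{thm:lower}. All claims follow.
\end{IEEEproof}

\begin{example}
For $m=4$ and $\alpha=5$, the parameters examined numerically in~\cite{wsy}, the optimal curve passes through the points $(E,L)=(24,\frac15\ln\frac{32}3)$, $(\frac{107}3,\frac15\ln2)$, $(\frac{122}3,\frac15\ln\frac43)$, and $(\frac{137}3,0)$. At every other leakage, Theorem~\ref{thm:main} gives the cost to within $1.15$ queries.
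\end{example}

\section{Comparison with Earlier Bounds and Schemes}\label{sec:comp}
The program in Theorem~\ref{thm:wsy} lets the final counts $\bm D$ depend on the position of $X$ as if that position were known in advance. For $\alpha\geq3$ this can lower its value.

\begin{theorem}\label{thm:gap}
\begin{enumerate}
\item For every $\alpha\geq3$, there is an $E$ with $L_{2,\alpha}(E)>\underline L_{2,\alpha}(E)$.
\item There is an $\alpha_0$ such that, for all $\alpha\geq\alpha_0$ and $m\geq2$, some $E$ satisfies $L_{m,\alpha}(E)\geq\underline L_{m,\alpha}(E)+0.028$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}[Proof of part 1]
We describe $\bm D$ by the pair $\bm r=(\alpha-D_1,\alpha-D_2)$, which reveals the labels $(j,r)$ with $r>r_j$, and we put $K=\alpha+1-K'$. A trace $\omega$ has the pair $(r_1(\omega),r_2(\omega))$. In both cases the cost is $\alpha c$, where $c=2H_\alpha-x(\bm r)$ and $x(\bm r)=H_{r_1}+H_{r_2}$.

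For $t\geq1$, give the levels the weights $y_1=2+1/t$, $y_2=(2t+1)/(t+1)$, and $y_r=1$ for $r\geq3$. Then
\[1/y_1+1/y_2=1,\qquad y_1-y_2=y_2/t.\]
Let $Y(\bm r)$ be the total weight of the revealed labels. By continuity, we can choose $t>1$ with $(t-1)Y(1,1)=y_2/t$. Then $Y(0,2)=tY(1,1)$ and $Y(0,1)=Y(0,2)+y_2=t^2Y(1,1)$. Put $\beta=2\ln t$ and $G(x)=Y(1,1)e^{\beta(2-x)}$. We have shown that $Y(\bm r)=G(x(\bm r))$ on
\[\mathcal T=\{(1,1),(0,2),(2,0),(0,1),(1,0)\}.\]

We claim that $Y(\bm r)<G(x(\bm r))$ outside $\mathcal T$. For the pair $(0,0)$,
\[Y(0,0)-Y(0,1)=y_1<(t+t^2)y_2=G(0)-G(1).\]
Any other pair outside $\mathcal T$ arises from $(1,1)$, $(0,2)$, or $(2,0)$ by steps that raise a coordinate from $r-1$ to some $r\geq2$. Such a step raises $x$ by $1/r$ and lowers $Y$ by $y_r\geq3/r$. It lowers $G$ by less than $3/r$, because for $x\geq3/2$,
\[|G'(x)|\leq\beta Y(0,2)=\frac{2y_2\ln t}{t-1}\leq\frac{2y_2}{\sqrt t}<3.\]
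Here we used $y_2\leq1+\sqrt t/2$. This proves the claim.

Let $Z$ be either $\bm D$ in Theorem~\ref{thm:wsy} or $\Omega$ in Theorem~\ref{thm:exact}. Since $K$ is uniform, Gibbs' inequality and the claim give
\begin{equation}\label{eq:cert}
H(J,K\mid Z)\leq\bbE\ln\frac{G(x(\bm r))}{y_K}=C+\beta\,\bbE c,
\end{equation}
where $C$ depends only on $\alpha$. Equality holds exactly when $\bm r\in\mathcal T$ almost surely and, for some $\mu\geq0$, $\Pr(Z=z,J=j,K=r)=\mu(z)y_r$ on all revealed labels.

Take $\mu(0,2)=\mu(2,0)=1/(ny_1)$ and $\mu(1,1)=(1/y_2-1/y_1)/n$. Every label then has probability $1/n$. This is a feasible point in Theorem~\ref{thm:wsy} with equality in~\eqref{eq:cert}. Let $E$ be its cost.

Suppose that $L_{2,\alpha}(E)=\underline L_{2,\alpha}(E)$. Then a minimizer $p$ in Theorem~\ref{thm:exact} also has equality in~\eqref{eq:cert}, with some function $\mu$ on words. Let $M_r(\omega)$ be the number of labels of level $r$ revealed by $\omega$. Uniformity of the label gives $\sum_\omega\mu(\omega)M_r(\omega)=2/(ny_r)$. Hence
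\[\sum_\omega\mu\,(M_1+M_2-M_3)=0,\qquad\sum_\omega\mu\,(M_2-M_1)>0.\]
On $\mathcal T$, the quantity $M_1+M_2-M_3$ is $1$ at $(0,1)$ and $(1,0)$, and $0$ elsewhere. So these two pairs have probability zero. Since $M_2=M_1$ at $(0,2)$ and $(2,0)$, some word $hj$ with pair $(1,1)$ has $\mu(hj)>0$. Now $r_j(h)=2$ and $P(hj,\cdot)$ is balanced at $h$, so $P(hj,j,1)=P(hj,j,2)>0$. Thus some extension of $hj$ that reveals $(j,1)$ has positive probability. Its pair is $(0,1)$, $(1,0)$, or $(0,0)$, a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of part 2]
Let $S(t)=1/(1+e^{2t-2})$ for $0\leq t\leq2$, let $s=S(2)$, and let $S(t)=se^{-3(t-2)/2}$ for $t\geq2$. Define a random pair $(T_1,T_2)$ as follows. With probability $s$ each, it equals $(2+Z,0)$ or $(0,2+Z)$, where $Z$ is exponential with rate $3/2$. The remaining mass lies on the points $(t,2-t)$ with $0<t<2$, with density $-S'(t)$. As $S(t)+S(2-t)=1$ on $[0,2]$, the pair is symmetric. Moreover, $\Pr(T_1>t)=S(t)$ and $\bbE e^{(T_1+T_2)/2}=e(1+s)$.

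For $j=1,2$, let $d_j$ be the largest $d\in[\alpha]$ with $g(d)\leq\alpha T_j+1$. Let $\mu$ be the distribution of $\bm d=(d_1,d_2,0,\ldots,0)$, and put $S_k=\mu(d_1\geq k)\geq S(g(k)/\alpha)$. Give $(\bm d,j,k)$ probability $\mu(\bm d)/(2\alpha S_k)$ for $j\in[2]$ and $k\in[d_j]$. Then $(J,K')$ is uniform on $[2]\times[\alpha]$, so this is a feasible point in Theorem~\ref{thm:wsy}. Let $E$ be its cost. Its value is $\ln(m/2)+I(J,K';\bm D)$.

The mutual information is at most the mean divergence of the conditional distribution of $\bm D$ from any fixed distribution. We choose the one proportional to $\mu(\bm d)e^{(g(d_1)+g(d_2))/(2\alpha)}$ and obtain
\begin{align*}
&\underline L_{m,\alpha}(E)+\frac E{2\alpha}-\ln\frac m2\\
&\quad\leq1+\ln(1+s)+\frac1\alpha-\frac1\alpha\sum_{k=1}^\alpha\ln S\Big(\frac{g(k)}\alpha\Big).
\end{align*}
The uniform distribution on the points $g(k)/\alpha$ has mean $1$ and converges weakly to the exponential distribution of mean $1$. Since $\ln S$ is Lipschitz, the last term, with its sign, tends to
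\begin{align*}
-\int_0^\infty e^{-t}\ln S(t)\,dt&=\ln(1+e^{-2})+\tfrac32e^{-2}\\
&\quad+\tfrac2e\big(\arctan e-\arctan\tfrac1e\big).
\end{align*}
So the upper bound tends to a number below $2.0796$.

On the other hand, $W(1/2)=\ln(m/2)+2-\delta_\alpha$ for $m\geq2$. Theorem~\ref{thm:lower} gives
\[L_{m,\alpha}(E)+\frac E{2\alpha}-\ln\frac m2\geq2+\kappa(\tfrac12)-\delta_\alpha-\frac{H_\alpha}{4\alpha},\]
and $2+\kappa(\frac12)>2.1081$. Neither error term depends on $m$.
\end{IEEEproof}

An $s$-subset scheme runs a single-server scheme of cost $E_1$ and leakage $L_1$ on $s$ servers. It has cost $sE_1$ and leakage $L_1+\ln(m/s)$~\cite[Lemma~4]{wsy}. For large servers this can lose a constant factor.

\begin{corollary}
Let $\alpha\to\infty$ and $E/\alpha\to\infty$, with $E\leq n$. Every $s$-subset scheme with leakage at most $L=L_{m,\alpha}(E)$ has cost at least $(1.157-o(1))E$.
\end{corollary}
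\begin{IEEEproof}
The point $x=E/\alpha$ lies in the middle row of the table for $F_m$, with $\beta\to0$. Hence Corollary~\ref{cor:limit} gives $Ee^L\leq(e+o(1))n$. For the $s$-subset scheme, $sE_1e^L\geq mE_1e^{L_1}$. Since $E_1\geq\alpha$, Corollary~\ref{cor:limit} for one server shows that this is at least
\[(1-o(1))\,n\min_{x>1}\frac x{1-e^{1-x}}.\]
The minimum is attained where $e^{x-1}=1+x$, and it equals $1+x>3.146>1.157e$.
\end{IEEEproof}

\section{Conclusion and Extensions}\label{sec:concl}
For a uniformly chosen file and fully colluding servers of equal size, we characterized the optimal cost--leakage tradeoff for every server size. We also gave a formula and a scheme that are within $H_\alpha/2$ queries of it.

Away from the staircase points, the exact value for finite $\alpha$ still comes from an exponentially large program, and we do not know whether it can be computed in time polynomial in $m$ and $\alpha$. Nonuniform demands, unequal or overlapping servers, and partial collusion are not covered here.

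\begin{thebibliography}{99}
\bibitem{church} G.~M. Church, Y.~Gao, and S.~Kosuri, ``Next-generation digital information storage in DNA,'' \emph{Science}, vol.~337, no.~6102, p.~1628, 2012.
\bibitem{barlev} D.~Bar-Lev, O.~Sabary, R.~Gabrys, and E.~Yaakobi, ``Cover your bases: How to minimize the sequencing coverage in DNA storage systems,'' in \emph{Proc. IEEE ISIT}, 2023, pp.~370--375.
\bibitem{chor} B.~Chor, E.~Kushilevitz, O.~Goldreich, and M.~Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, no.~6, pp.~965--981, 1998.
\bibitem{single} Wang \emph{et al.}, the paper introducing single-server SRS DNA PIR, 2026; reference~26 of~\cite{wsy}, cited here as described there.
\bibitem{wsy} C.~Wang, N.~Silberstein, and E.~Yaakobi, ``Sequential random sampling PIR with multiple colluding servers in DNA-based data storage,'' arXiv:2610.10211, 2026.
\bibitem{coded} C.~Wang, N.~Silberstein, and E.~Yaakobi, ``Random sampling PIR for coded DNA storage,'' arXiv:2612.43928.
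\bibitem{erdogan} G.~Erdo\u{g}an, D.~Bar-Lev, R.~Bitar, A.~Wachter-Zeh, and Z.~Yakhini, ``Private information retrieval for large-scale DNA-based data storage,'' arXiv:2606.14557, 2026.
\bibitem{lin} H.-Y. Lin, S.~Kumar, E.~Rosnes, A.~Graell i Amat, and E.~Yaakobi, ``The capacity of single-server weakly-private information retrieval,'' arXiv:2001.08727, 2020.
\bibitem{reed} A.~C. Reed and M.~K. Reiter, ``Optimally hiding object sizes with constrained padding,'' arXiv:2108.01753, 2021.
\bibitem{blahut} R.~E. Blahut, ``Computation of channel capacity and rate-distortion functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, no.~4, pp.~460--473, 1972.
\bibitem{aumann} R.~J. Aumann and M.~Maschler, \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.
\bibitem{kamenica} E.~Kamenica and M.~Gentzkow, ``Bayesian persuasion,'' \emph{Amer. Econ. Rev.}, vol.~101, no.~6, pp.~2590--2615, 2011.
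\bibitem{deville} J.-C. Deville and Y.~Till\'e, ``Unequal probability sampling without replacement through a splitting method,'' \emph{Biometrika}, vol.~85, no.~1, pp.~89--101, 1998.
\end{thebibliography}
\end{document}
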